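# Joint Configuration and Pricing under Accept–Reject Feedback: Near-Optimal Regret for a Fixed Concave Valuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector database that sells queries must choose a retrieval configuration and a price together. We determine the cost of this coupling in the noiseless model. The configuration ranges over $[0,1]^d$, and its convex cost is known when the price is quoted. The buyer has one fixed, unknown, concave valuation and truthfully accepts or rejects each offer. Learning the price alone is known to have regret $\Theta(\log\log T)$. For horizons $T\ge d^4$ above an absolute constant, we show that the minimax regret of the joint problem lies between
$$\Omega\big(d\log T+d^2/\log d\big)\qquad\text{and}\qquad O\big(d\log T+d^2\log^3 d\big).$$
In particular, it is $\Theta(d\log T)$ for long horizons. The upper bound rests on a separation routine that needs only one rejection, given enough accepted offers. We also show that smoothness of any fixed order does not restore doubly logarithmic regret, whereas third-order smoothness together with strong concavity does.

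## I. Introduction

### A. Background and Motivation

A vector database does not sell a fixed good. Search depth, the number of probed lists and the re-ranking width change both what an answer is worth and what it costs. Cheng et al. [1] formulated the resulting online problem and identified the coupling of configuration and price as a central difficulty. Their learner treats every configuration as a separate arm, so its regret bound grows exponentially with the number of parameters. They leave open how much regret the coupling itself causes.

Noise obscures this question, because random valuations force polynomial regret even for a single configuration [2]. We therefore start from the identical-valuation model of Kleinberg and Leighton [2], where the optimal regret is $\Theta(\log\log T)$. We add $d$ configuration parameters with diminishing returns.

The doubly logarithmic rate comes from an asymmetry: a rejection loses a whole sale, while a slightly low price loses almost nothing. Ascending prices exploit this asymmetry, but configurations have no comparable order.

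**Key Question 1.** *Does doubly logarithmic regret survive when the configuration must also be learned?*

The seller could treat each offer as a membership query to an unknown convex set. Known optimization methods then use about $d^2$ queries for each halving of the error. This count ignores the fact that accepted offers are cheap.

**Key Question 2.** *What is the optimal dependence on the number of parameters?*

The analysis in [1] relies on Hölder smoothness, which suggests a third question.

**Key Question 3.** *Can regularity of the valuation remove the cost of coupling?*

### B. Key Contributions

All trading results concern a fixed concave valuation, a convex cost known at quoting time, and noiseless truthful responses. In asymptotic bounds, $\log d$ stands for $\log(d+1)$.

- **Algorithm.** A deterministic algorithm that does not know $T$ has regret $O(d\log T+d^2\log^3d)$ (Theorem 1). A randomized implementation takes polynomially many arithmetic operations (Theorem 3).
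- **Separation with one rejection.** For a convex body between two known balls, an approximate separating hyperplane can be found from membership tests with a single negative answer. This uses exponentially many positive answers, and we give a trade-off between the two counts (Theorem 2).
- **Lower bounds.** For $T\ge d^4$ above an absolute constant, every randomized algorithm has regret $\Omega(d\log T+d^2/\log d)$ on some instance (Theorem 4). This answers Key Question 1 negatively. It settles Key Question 2 up to polylogarithmic factors in $d$ in the additive term.
- **The role of smoothness.** The $\log T$ barrier persists under Hölder smoothness of every fixed order. With order three and strong concavity, both with known constants, the regret is $O(d^2\log\log T)$ plus a term independent of $T$ (Theorem 5).

Section II reviews earlier work and Section III gives the model. Section IV presents the framework, and Sections V and VI treat its two stages. Section VII gives the lower bounds and the smooth case, and Section VIII concludes. All proofs are in the appendices.

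## II. Related Works

### A. Vector Data Trading

Cheng et al. [1] study stochastic responses with a smooth mean. PRISM [3] profiles retrieval costs offline and fits parametric models to acceptance and satisfaction feedback. Our responses are deterministic and discontinuous in the price, so our bounds neither imply nor follow from those of [1].

### B. Pricing with Binary Feedback

The $\log\log T$ rate of [2] extends to valuations that are linear in observed features [4], [5], and to profit in bilateral trade with fixed valuations [6]. General Lipschitz valuations of observed features force polynomial regret [7]. In [4], [5] and [7], the seller does not choose the features. Roth et al. [8] optimize against concave valuations, but their seller observes the bundle that the buyer selects.

### C. Convex Optimization with Membership Oracles

Reductions from optimization to membership go back to [9], [10]. Lee, Sidford and Vempala [11] obtain a separating hyperplane from $\tilde O(d)$ membership queries. Applied to our problem, their method gives regret $d^2\operatorname{polylog}(dT)$, the best earlier bound that we know.

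We borrow their idea of differentiating a convex function that describes the body. We also use ascending scans [2] and the approximate center-of-gravity method [12]. Touching a convex function with a paraboloid is a standard device in the theory of viscosity solutions [13]. Here it lets one rejection reveal many partial derivatives.

Our first lower bound adapts nested-interval constructions [9], [14] so that it counts only rejections. Near-quadratic query lower bounds have been proved for one-bit first-order oracles [15] and exact function values [16]. We claim no priority for that phenomenon, and we give a direct proof of the regret bound that we need.

## III. System Model

### A. Buyer and Seller Modeling

The configuration space is $\mathcal E=[0,1]^d$. In round $t$, the seller selects $e_t\in\mathcal E$, learns its cost $g(e_t)$, and quotes a price $p_t\in[0,1]$. The buyer returns
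$$s_t=\mathbb 1\{p_t\le v(e_t)\},$$
and the seller earns $s_t\,(p_t-g(e_t))$. This is the reward of [1] with a threshold response.

**Assumption 1 (Diminishing Returns).** The functions $v,g:\mathcal E\to[0,1]$ are continuous and fixed, $v$ is concave, and $g$ is convex. The surplus $h=v-g$ has maximum $h^*\ge0$.

### B. Problem Formulation

The seller does not know $v$ and minimizes the regret
$$R_T=Th^*-\sum_{t=1}^T s_t\,(p_t-g(e_t)).$$
We call the contribution of one round its *loss*. Losses are nonnegative.

We describe an offer by its configuration and its *margin* $y=p-g(e)$. To offer $(e,y)$, the seller quotes $y+g(e)$, clipped to $[0,1]$. This always reveals whether $y\le h(e)$, since the answer is already known when clipping occurs. A positive answer has loss at most $h^*-y$. A negative answer has loss at most $1$.

## IV. Cutting-Plane Trading Framework

### A. Framework Overview

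Let $m=d+1$. For a margin floor $\ell$, define the closed convex set
$$K_\ell=\{(e,y):e\in\mathcal E,\ \ell\le y\le h(e)\}\subset\mathbb R^m .$$
A *test* asks whether a point belongs to $K_\ell$. If $e\notin\mathcal E$ or $y<\ell$, the answer is negative and no round is used. Otherwise one offer answers it.

The algorithm keeps a floor $\ell$, a polytope $P\supseteq K_\ell$, and an *anchor* $a\in K_\ell$. In each epoch, Stage I probes the center of $P$. If a probe fails, Stage II finds a cut.

We call $P$ *round* if its centroid is within $1/100$ of the origin and its covariance matrix lies between $I/2$ and $2I$. We write $u_1,\dots,u_m$ for the coordinate vectors and $B(a,r)$ for the closed Euclidean ball.

### B. Algorithm Design

Set $\Gamma=160m^2$, $\rho=1/\Gamma$, $R=4m$, $\theta=1/20$ and $M=\lceil 32mR^2/(\rho\theta)\rceil=O(m^5)$. For epoch $j$, set
$$\epsilon_j=6\,(4/5)^{j/m},\qquad b_j=\min\big\{m,\ \lfloor\tfrac18\log_M(1/\epsilon_j)\rfloor\big\}.$$

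**Algorithm 1 (Cutting-Plane Trading).** Start with $\ell=-2$ and $P=\mathcal E\times[-2,1]$. Let $a$ be the center of $\mathcal E\times[-2,-1]$. For $j=0,1,2,\dots$:

1. Offer $a$ for $\lceil1/\epsilon_j\rceil$ rounds.
2. Choose affine coordinates in which $P$ is round and the margin is an increasing function of the last coordinate alone.
3. Test the $2m$ points $\pm u_i/20$, stopping at the first negative answer.
4. If all answers are positive, set $\ell$ to the margin at the origin. Set $P\leftarrow P\cap\{w:w_m\ge0\}$ and $a\leftarrow u_m/(40\sqrt m)$.
5. If a point $z$ fails, run Algorithm 2 on $K_\ell$ with inputs $a,\rho,R,z,\theta$. Use sweeps with block size $b_j$ if $b_j\ge1$, and bisection otherwise. With its output $\nu$, set $P\leftarrow P\cap\{w:\langle\nu,w\rangle\le1/10\}$.

**Theorem 1 (Regret Upper Bound).** *Under Assumption 1, for all $T\ge2$, Algorithm 1 satisfies*
$$R_T=O\big(d\log T+d^2\log^3d\big),$$
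*with an absolute implied constant.*

The proof is in Appendix C.

**Remark 1.** As in [1], queries may be divided into observed clusters, each with its own valuation. Running one copy per cluster multiplies the bound by the number of clusters. This holds for every arrival sequence, including one that reacts to past prices.

### C. Regret Decomposition

Let $N_j$ and $A_j$ count the negative and positive answers in epoch $j$, including those in Step 1. Section V shows that $h^*-\ell\le\epsilon_j$ during that epoch. Hence
$$R_T\le\sum_j\big(N_j+\epsilon_jA_j\big).\tag{1}$$
So epoch $j$ can afford $1/\epsilon_j$ accepted offers for the price of one rejection. The block size $b_j$ is chosen to spend this allowance.

## V. Stage I: Localizing the Optimal Offer

### A. Algorithm Setup

Stage II needs a ball inside $K_\ell$ that is not much smaller than $P$. Step 3 probes a cross-polytope so that such a ball is certified whenever the floor rises.

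### B. Theoretical Analysis

**Lemma 1 (Localization).** *At the start of epoch $j$,*
$$a+\tfrac1\Gamma(P-P)\subseteq K_\ell\subseteq P,\qquad \operatorname{vol}P\le3(4/5)^j,\qquad h^*-\ell\le\epsilon_j,$$
*where volume is measured in the original coordinates. Every call in Step 5 meets the hypotheses of Theorem 2.*

The proof is in Appendix A. The error therefore halves every $O(d)$ epochs, and it remains to make each epoch cheap.

## VI. Stage II: Learning a Cut from Few Rejections

### A. Problem Reformulation

Let $K\subset\mathbb R^m$ be closed and convex, with $B(a,\rho)\subseteq K\subseteq B(a,R)$. Let $z\in B(a,R)\setminus K$. Translate so that $a=0$, and define the scaled gauge
$$\varphi(w)=\rho\,\inf\{\lambda>0:w\in\lambda K\}.$$
This function is convex, positively homogeneous and 1-Lipschitz, and $\rho<\varphi(z)\le R$.

For $t>0$, the comparison $\varphi(w)\le t$ is the membership test for $\rho w/t$. For $t\le0$, its answer is known without a test. We seek an approximate subgradient of $\varphi$ near $z$.

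### B. Algorithm Design

The routine lowers a paraboloid onto the graph of $\varphi$. All comparisons succeed until the two touch, and the point of contact identifies the slope.

**Algorithm 2 (Separation by Contact).** Split the coordinates into $\lceil m/b\rceil$ blocks $J_1,J_2,\dots$ of size at most $b$. Bisection uses $b=1$. Put $w^0=z$ and $\sigma_k=RM^{-3k}$. For each block $k$ in turn:

1. Consider the grid of vectors $x$ supported on $J_k$ with entries in $\{-M,\dots,M\}$, and the function
$$\psi(x)=\frac{\varphi(w^{k-1}+\sigma_kx)}{\sigma_k}-\frac{\|x\|_2^2}{M}.$$
Let $\tilde\psi$ be $\psi$ rounded up to a multiple of $1/M$.
2. Find a grid point $x^*$ in one of two ways.
   - *Sweep.* Lower $t$ through the multiples of $1/M$, starting from the known upper bound on $\psi$ given in Appendix B. At each level, test $\psi(x)\le t$ at every grid point. Let $x^*$ be the first point that fails.
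   - *Bisection.* Find a local maximum $x^*$ of $\tilde\psi$ by binary search. Evaluate each required value of $\tilde\psi$ by another binary search.
3. Set $w^k=w^{k-1}+\sigma_kx^*$, and set $\hat\gamma_i=2x_i^*/M$ for $i\in J_k$.

Return $\nu=\hat\gamma/\|\hat\gamma\|_2$.

### C. Theoretical Analysis

**Theorem 2 (Separation with Few Rejections).** *Let $K$ and $z$ be as above, let $0<\theta\le R$, and let $M=\lceil32mR^2/(\rho\theta)\rceil$. Algorithm 2 returns a unit vector $\nu$ such that $\langle\nu,w-z\rangle\le\theta$ for all $w\in K$.*

*(a) With sweeps and block size $b\in\{1,\dots,m\}$, it makes at most $mM^{7b}$ tests, of which at most $\lceil m/b\rceil$ are negative.*

*(b) With bisection, it makes $O(m\log^2M)$ tests.*

The proof is in Appendix B. When $b=m$, one rejection yields the whole cut. This saves a factor of $d$ in the coefficient of $\log T$, compared with learning one partial derivative at a time.

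**Theorem 3 (Time Complexity).** *Given $T\ge2$, Algorithm 1 has a randomized implementation with the following property. With probability at least $1-1/T$, it meets the bound of Theorem 1 and uses $O(d^2T)+\operatorname{poly}(d,\log T)$ real arithmetic operations.*

The proof is in Appendix C.

## VII. Fundamental Limits

### A. Lower Bounds

**Theorem 4 (Regret Lower Bound).** *There are absolute constants $c>0$ and $T_0$ such that the following holds for all $d\ge1$ and $T\ge\max\{d^4,T_0\}$. For every randomized algorithm, some instance satisfying Assumption 1 gives*
$$\mathbb ER_T\ge c\Big(d\log T+\frac{d^2}{\log(d+1)}\Big).$$
*The instance has the known linear cost $g(e)=\frac1{4d}\sum_ie_i$, and its valuation is nondecreasing in every parameter.*

The proof is in Appendix D. The first term arises because, on the hard instance, every informative offer risks rejection. The second arises because an early rejection conveys only $O(\log d)$ bits, while the seller must learn $\Omega(d^2)$ bits.

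Together with Theorem 1, this shows that the minimax regret is $\Theta(d\log T)$ whenever $\log T\ge Cd\log^3(d+1)$, for an absolute constant $C$.

### B. Effect of Smoothness

Following [1], let $\Sigma^n(\beta)$ contain the functions whose partial derivatives of order below $n$ are bounded by $\beta$, and whose derivatives of order $n-1$ are $\beta$-Lipschitz.

**Theorem 5 (Smooth Surplus).** *Suppose that Assumption 1 holds.*

*(a) For each $n\ge1$ there is $\beta_n$ such that, for $d=1$ and $h\in\Sigma^n(\beta_n)$, the minimax regret is $\Omega((\log T)/n)$ for all sufficiently large $T$.*

*(b) Suppose that $h\in\Sigma^3(\beta)$ is $\mu$-strongly concave, and that $\beta$, $\mu$ and $T\ge3$ are known. Then some algorithm has $R_T\le O(d^2\log\log T)+C_{d,\beta,\mu}$.*

The proof is in Appendix E.

## VIII. Conclusion

For a fixed concave valuation and noiseless accept–reject feedback, joint configuration and pricing has minimax regret of order $d\log T+d^2$, for large enough $T\ge d^4$ and up to polylogarithmic factors in $d$ in the second term. Each configuration parameter thus costs exponentially more, as a function of the horizon, than learning the price.

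The results do not cover noisy or strategic buyers, and the sweeps rely on very fine control of offers. Concavity is a modeling assumption that we have not tested on any particular index. Closing the gap in the additive term also remains open.

## Appendix A: Proof of Lemma 1

We use three published facts about a convex body in $\mathbb R^m$ with centroid $0$ and identity covariance.

- Every halfspace containing $0$ holds at least a fraction $\exp(-1)$ of its volume [17].
- It contains $B(0,1)$ and lies in $B(0,\sqrt{m(m+2)})$ [18].
- Its marginal density along any unit vector is at most $1$ [19].

Since $m\ge2$, a round body $P$ therefore contains $B(0,1/2)$ and has diameter at most $4m$. Moreover, for every unit vector $\nu$, the set $\{w:\langle\nu,w\rangle>1/10\}$ holds at least the fraction
$$\exp(-1)-\sqrt2\,(0.1+0.01)>1/5$$
of its volume. So Steps 4 and 5 each remove at least a fifth of $P$. Since the initial volume is $3$, the volume bound follows.

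We prove the inclusions by induction. They hold initially because $-1\le h\le1$ and $\Gamma\ge6$.

In Step 4, the old set $K_\ell$ contains the convex hull of the probes, and hence contains $B(0,1/(20\sqrt m))$. The new set is its intersection with $\{w_m\ge0\}$. It therefore lies in the new $P$ and contains the ball of radius $1/(40\sqrt m)$ around the new anchor. Since $(P-P)/\Gamma\subseteq B(0,1/(40m))$, both inclusions hold.

In Step 5, we have $P-P\supseteq B(0,1)$, so $B(a,\rho)\subseteq K_\ell$. Both $K_\ell$ and $z$ lie in $P\subseteq B(a,4m)$. Thus Theorem 2 applies. It gives $\langle\nu,w\rangle\le\|z\|_2+1/20=1/10$ on $K_\ell$, so the cut retains $K_\ell$. The first inclusion persists because $P$ only shrinks.

Finally, let $e^*$ maximize $h$. The set $K_\ell$ contains the homothetic copy of $K_{-2}$ with center $(e^*,h^*)$ and ratio $(h^*-\ell)/(h^*+2)$. As $\operatorname{vol}K_{-2}\ge1$,
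$$\Big(\frac{h^*-\ell}{3}\Big)^m\le\operatorname{vol}K_\ell\le3(4/5)^j .$$
Hence $h^*-\ell\le3\sqrt3\,(4/5)^{j/m}\le\epsilon_j$. ∎

## Appendix B: Proof of Theorem 2

Note that $M\ge32m$.

**Step 1: one block.** We maintain that, before block $k$, the value $\varphi(w^{k-1})$ lies in a known interval of length at most $\sigma_{k-1}$. For $k=1$, this interval is $[0,R]$.

Then $\psi(0)$ lies in a known interval of length $M^3$. On the grid, both $\|x\|_1$ and $\|x\|_2^2/M$ are at most $mM\le M^2$. Hence all values of $\psi$ lie in a known interval of length at most $2M^3$.

If $|x_i|=M$, moving that coordinate one step inward increases $\psi$ by at least
$$\frac{2M-1}{M}-1>\frac1M .$$
This strictly increases $\tilde\psi$, so no local maximum of $\tilde\psi$ is on the boundary of the grid.

A sweep starts at the first multiple of $1/M$ at or above the known interval, where all answers are positive. Suppose it stops at level $t$. Then $\psi(x^*)>t$, while the previous level shows that $\psi\le t+1/M$ everywhere. So $x^*$ maximizes $\tilde\psi$. The sweep visits at most $2M^4+3\le M^5$ levels and makes at most $M^5(2M+1)^b\le M^{7b}$ tests. Only its last answer is negative.

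For bisection, let $D(x)=\tilde\psi(x+1)-\tilde\psi(x)$. We have $D(-M)>0\ge D(M-1)$. Binary search finds $x^*$ with $D(x^*-1)>0\ge D(x^*)$, which is a local maximum. It uses $O(\log M)$ evaluations, each taking $O(\log M)$ tests.

In both cases we learn $\tilde\psi(x^*)$. This locates $\varphi(w^k)$ within $\sigma_k/M$ and maintains the invariant. The stated test counts follow by summing over blocks.

In both cases we also have $\psi(x^*\pm u_i)\le\psi(x^*)+1/M$ for $i\in J_k$. Expanding the quadratic term gives
$$\varphi(w^k\pm\sigma_ku_i)-\varphi(w^k)\le\sigma_k\,(\pm\hat\gamma_i+2/M).\tag{2}$$

**Step 2: combining blocks.** Let $w^*$ be the last point $w^k$. Each move satisfies $\|w^k-w^{k-1}\|_2\le M^2\sigma_k=\sigma_{k-1}/M$. Therefore
$$\|w^*-w^k\|_2\le2\sigma_k/M\qquad\text{for all }k\ge0 .$$
Since $\varphi$ is 1-Lipschitz, (2) remains true at $w^*$ with $6/M$ in place of $2/M$.

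Let $\gamma$ be a subgradient of $\varphi$ at $w^*$. The subgradient inequality then gives $\pm\gamma_i\le\pm\hat\gamma_i+6/M$ for every $i$. Thus
$$\|\gamma-\hat\gamma\|_2\le6\sqrt m/M .$$

**Step 3: the cut.** We have $\|\gamma\|_2\le1$. Positive homogeneity gives $\langle\gamma,w^*\rangle=\varphi(w^*)$, and $\langle\gamma,w\rangle\le\varphi(w)\le\rho$ for $w\in K$. Since $\|w^*-z\|_2\le2R/M$ and $\varphi(z)>\rho$,
$$\langle\gamma,z\rangle\ge\rho-4R/M .$$
For $w\in K$ we have $\|w-z\|_2\le2R$, and so
$$\langle\hat\gamma,w-z\rangle\le\frac{4R}{M}+\frac{12\sqrt mR}{M}\le\frac{16\sqrt mR}{M}.$$
Also $\langle\hat\gamma,z\rangle\ge\rho-10\sqrt mR/M\ge\rho/2$, so $\|\hat\gamma\|_2\ge\rho/(2R)$. Dividing gives $\langle\nu,w-z\rangle\le32\sqrt mR^2/(\rho M)\le\theta$. ∎

## Appendix C: Proofs of Theorems 1 and 3

**Proof of Theorem 1.** If epoch $j+1$ starts within $T$ rounds, Step 1 of epoch $j$ shows that $1/\epsilon_j\le T$. Hence $O(m\log T)$ epochs start. In each one, Step 1 has loss at most $\epsilon_j\lceil1/\epsilon_j\rceil\le7$.

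There are $O(m\log M)$ epochs with $b_j\le0$. Each makes $O(m\log^2M)$ tests, and each test has bounded loss. These epochs contribute $O(m^2\log^3M)$.

An epoch with $b_j=b\ge1$ makes at most
$$2m+mM^{7b}\le M^{8b}\le1/\epsilon_j$$
tests. By Lemma 1, its positive tests have total loss at most $1$. At most $1+\lceil m/b\rceil$ of its tests are negative.

Each value $b\in\{1,\dots,m-1\}$ is used in $O(m\log M)$ epochs, and an epoch with $b_j=m$ has loss $O(1)$. By (1),
$$R_T=O\Big(m^2\log^3M+m\log M\sum_{b=1}^{m-1}\frac mb+m\log T\Big).$$
Since $\log M=O(\log m)$, the theorem follows. ∎

**Proof of Theorem 3.** We use the following result [20]. A convex body, given by a membership oracle and inner and outer balls of polynomial radius ratio, can be made round with probability $1-\delta$ in time $\operatorname{poly}(m,\log(1/\delta))$.

The polytope $P$ has $O(m\log T)$ explicit constraints. By Lemma 1, it has such balls in the coordinates of the previous epoch. Apply the result in each epoch, with $\delta$ small enough that the total failure probability is at most $1/T$. A rotation then aligns the margin with the last coordinate.

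An epoch that uses sweeps makes no more tests than it has rounds in Step 1. The total number of tests is therefore at most $T+\operatorname{poly}(m)$. Each test takes $O(m^2)$ operations to change coordinates. ∎

## Appendix D: Proof of Theorem 4

We prove the two terms separately; their maximum is at least their average. Each proof uses a random instance, so we may fix the seller's random seed and treat it as deterministic.

In both constructions, $h$ is concave and $\frac1{4d}$-Lipschitz in each coordinate, with values in $[3/8,5/8]$. Hence $v=h+g$ is concave and nondecreasing, with values in $[0,1]$.

### 1) The term $d\log T$

Fix $\Lambda\ge15$, and let $L=\lfloor\frac14\log_\Lambda T\rfloor\ge2$. Here we take $\Lambda=15$; Appendix E uses larger values.

For $\omega\in\{0,1\}^L$, let $I_0=[0,1]$. Let $I_{k+1}$ be the second or the fourth fifth of $I_k$, according to the bit $\omega_{k+1}$. Let $F_\omega$ equal $\Lambda^{-k}$ at both endpoints of $I_k$ for $0\le k\le L$, and interpolate linearly.

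On the two components of $I_k\setminus I_{k+1}$, the absolute slopes are $S_k$ and $S_k/3$, where $S_k=(\Lambda-1)(5/\Lambda)^{k+1}$. Since $S_{k+1}\le S_k/3$ and $S_0<5$, the function $F_\omega$ is convex and 5-Lipschitz. Its minimum is $\Lambda^{-L}$. The family has the following property.

**(P)** *Fix a prefix of length $k<L$ and a point $x$. The maximum of $F_\omega(x)$ over completions of the prefix is at least $\Lambda^{-k-1}$. For one value of the next bit, every further completion attains this maximum.*

Indeed, outside $I_{k+1}$ the function is determined by the first $k+1$ bits and is at least $\Lambda^{-k-1}$. Inside $I_{k+1}$ it is at most $\Lambda^{-k-1}$. The two candidates for $I_{k+1}$ are disjoint, so at least one excludes $x$. Among the bits that exclude $x$, choose the one giving the larger value.

Draw $\omega^1,\dots,\omega^d$ independently and uniformly, and set
$$h(e)=\frac12-\frac1{20d}\max_iF_{\omega^i}(e_i).$$
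Then $h^*\ge0.45$. An offer with margin $y=\frac12-\frac{\tau}{20d}$ is accepted exactly when $F_{\omega^i}(e_i)\le\tau$ for all $i$.

We expose the bits only as needed. For each offer, go through $i=1,\dots,d$. While the exposed prefix of $\omega^i$ does not determine whether $F_{\omega^i}(e_i)\le\tau$, expose its next bit. End the round as soon as some inequality is known to fail.

All answers are determined by the exposed bits, so the unexposed bits remain independent and uniform. Whenever a bit is exposed, some completion violates the inequality. By (P), that exposure then ends the round in a rejection with conditional probability at least $1/2$. At most one exposure per round does so. Therefore
$$\mathbb E[\text{number of rejections}]\ge\tfrac12\,\mathbb E[\text{number of exposed bits}].$$

Let $\mathcal A$ be the event that every string has at least $L-1$ exposed bits after round $T$. If $\Pr(\mathcal A)\ge1/2$, then $\mathbb ER_T\ge0.45\,d(L-1)/4$.

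Outside $\mathcal A$, some string never has more than $L-2$ exposed bits. By (P), every accepted offer then has $\tau\ge\Lambda^{-(L-1)}$. So every round, accepted or not, has loss at least $(\Lambda-1)\Lambda^{-L}/(20d)$. Using $\Lambda^L\le T^{1/4}$ and $T\ge d^4$,
$$R_T\ge0.7\,T^{3/4}/d\ge0.7\,d\,T^{1/4}\ge0.7\,dL .$$
Whether or not $\Pr(\mathcal A)\ge1/2$, we obtain
$$\mathbb ER_T\ge d(L-1)/9.\tag{3}$$

### 2) The term $d^2/\log d$

We may assume that $d$ exceeds a large constant, since otherwise (3) suffices. Let $k=\lfloor d/40\rfloor$. Let $A$ be a uniformly random $k\times d$ sign matrix, with rows $a_i$ and columns $c_j$. Write $x=2e-\mathbf 1\in[-1,1]^d$, and set
$$G(x)=\min_{i\le k}\langle a_i,x\rangle,\qquad h(e)=\frac12+\frac{G(x)}{8d}.$$
Then $h^*\ge1/2$.

*The optimum is large.* Probability vectors in $\mathbb R^k$ have Euclidean norm at least $k^{-1/2}$. The minimax theorem therefore gives
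$$\max_xG(x)\ge k^{-1/2}\min_{\|\lambda\|_2=1}\sum_{j=1}^d|\langle c_j,\lambda\rangle| .$$
For a unit vector $\lambda$, the variable $\langle c_j,\lambda\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E|\langle c_j,\lambda\rangle|\ge1/\sqrt3$.

Let $\varepsilon_j$ be independent random signs. The symmetrization and contraction inequalities [21] give
$$\mathbb E\sup_{\|\lambda\|_2=1}\sum_j\big(\mathbb E|\langle c_j,\lambda\rangle|-|\langle c_j,\lambda\rangle|\big)\le2\,\mathbb E\Big\|\sum_j\varepsilon_jc_j\Big\|_2\le2\sqrt{dk}.$$
Consequently,
$$\mathbb E\max_xG(x)\ge\frac{d/\sqrt3-2\sqrt{dk}}{\sqrt k}\ge\frac{d}{4\sqrt k}.\tag{4}$$

*Few rejections reveal little.* Consider the first $T_1=d^3\le T$ rounds. An offer is accepted exactly when all $\langle a_i,x\rangle$ reach a threshold determined by the offer. Let $\Pi$ list the time of each rejection, together with the smallest index $i$ that fell short. This transcript determines all the offers.

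Let $r$ be the expected number of rejections. Encoding $\Pi$ as a list with an end symbol bounds its entropy:
$$H(\Pi)\le(r+1)\ln(T_1k+1).\tag{5}$$

Each value of $\Pi$ imposes separate conditions on the individual rows. Hence the rows remain independent given $\Pi$. Put $\mu_i=\mathbb E[a_i\mid\Pi]$. For $i\ne i'$, conditional independence gives $\mathbb E\langle\mu_i,\mu_{i'}\rangle=\mathbb E\langle a_i,a_{i'}\rangle=0$.

Pinsker's inequality gives $\mathbb E\mu_{ij}^2\le2I(A_{ij};\Pi)$, where $I$ denotes mutual information. Since the entries of $A$ are independent,
$$\mathbb E\Big\|\sum_i\mu_i\Big\|_2^2=\sum_{i,j}\mathbb E\mu_{ij}^2\le2I(A;\Pi)\le2H(\Pi).$$
For $t\le T_1$, the point $x_t$ is a function of $\Pi$ and has norm at most $\sqrt d$. Therefore
$$\mathbb EG(x_t)\le\frac1k\,\mathbb E\Big\langle\sum_i\mu_i,\,x_t\Big\rangle\le\frac{\sqrt{2d\,H(\Pi)}}{k}.\tag{6}$$

*Conclusion.* Suppose that $H(\Pi)\le dk/128$. Then (6) is at most $d/(8\sqrt k)$. The reward in a round is at most $h(e_t)$, because $h>0$. By (4), each of the $T_1$ rounds has expected loss at least $1/(64\sqrt k)$. Thus $\mathbb ER_T\ge d^2/64$.

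Otherwise, (5) gives $r=\Omega(d^2/\log d)$, and $\mathbb ER_T\ge r/2$. ∎

## Appendix E: Proof of Theorem 5

**(a)** Use the first construction of Appendix D with $d=1$ and $\Lambda=3\cdot5^n$. For $1\le k\le L$, smooth the kinks at the endpoints of $I_k$. To do so, convolve the two adjacent linear pieces with a fixed smooth even probability kernel, scaled to half-width $5^{-k}/100$.

The modified neighborhoods are disjoint. The operation preserves convexity, the Lipschitz bound and the minimum value, and it never lowers the function.

The slope jump at level $k$ is at most $\Lambda^{1-k}5^k$. For $2\le j\le n$, the $j$th derivative there is at most $C_n\Lambda^{-k}5^{kj}\le C_n$, where $C_n$ depends only on $n$. So $h\in\Sigma^n(\beta_n)$ for some $\beta_n$ independent of $L$.

It remains to check (P). Enlarge each candidate for $I_{k+1}$ by $5^{-k-1}/100$ on both sides, and put $D=\Lambda^{-k}-\Lambda^{-k-1}$. The two enlarged intervals are disjoint, and three facts hold.

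- Outside the enlargement of the chosen candidate, $F_\omega$ is determined by $k+1$ bits and is at least $\Lambda^{-k-1}$.
- On that enlargement, convexity gives $F_\omega\le\Lambda^{-k-1}+D/100$.
- On the enlargement of the other candidate, $F_\omega\ge\Lambda^{-k-1}+0.33D$.

So the maximum at any $x$ is again attained by a bit whose enlarged interval excludes $x$. This proves (P). Inequality (3) now applies, with $L=\Theta((\log T)/n)$.

**(b)** Let $C$ denote constants depending on $d,\beta,\mu$. Run Algorithm 1 until $\epsilon_j$ falls below a sufficiently small such constant. This has regret at most $C$, and it gives $e$, $\ell$ and $\epsilon$ with
$$\ell\le h(e)\le h^*\le\ell+\epsilon.\tag{7}$$
We show how to replace $\epsilon$ by $\epsilon^{4/3}$ with regret $O(d^2)$.

Strong concavity gives $\|e-e^*\|_2\le\sqrt{2\epsilon/\mu}$. So we can choose a cube $Q\subseteq\mathcal E$ of side $C\sqrt\epsilon$ that contains both $e$ and $e^*$. On $Q$, we have $|h-\ell|\le C\sqrt\epsilon\le\epsilon^{1/4}/2$.

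Fix $\binom{d+2}{2}$ nodes in the unit cube at which quadratic interpolation is uniquely solvable, and scale them to $Q$. At each node, perform five ascending scans of the margin. Each scan divides the current interval for $h$ into $\lceil\epsilon^{-1/4}\rceil$ parts and stops at its first negative answer. It has $O(\epsilon^{-1/4})$ positive answers, each with loss at most $2\epsilon^{1/4}$. Thus each node is measured within $\epsilon^{3/2}$, with regret $O(1)$.

Let $\hat h$ be the quadratic that interpolates these measurements. Taylor's theorem and the stability of interpolation at fixed nodes give
$$\sup_Q|\hat h-h|\le C\epsilon^{3/2}\le\epsilon^{4/3}/2 .$$
Let $e'$ maximize $\hat h$ on $Q$, and put $\ell'=\hat h(e')-\epsilon^{4/3}/2$. Then (7) holds for $e'$, $\ell'$ and $\epsilon^{4/3}$.

After $O(\log\log T)$ repetitions, $\epsilon\le1/T$. Offering $(e,\ell)$ in all remaining rounds adds regret at most $1$. ∎
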